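# ROBUST DEMAND RESPONSE WITH DECISION-DEPENDENT UNCERTAINTY IS HARD WITHOUT INTEGER VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sun, and Yang proved that robust optimization with continuous decision-dependent uncertainty is strongly $\mathcal{NP}$-hard over general polyhedra, and applied the framework to demand response. We prove that their demand response model is itself strongly $\mathcal{NP}$-hard, even when its binary variables are removed and only capacity and ramping limits remain. The result holds with fixed penalties, a time-invariant uncertainty budget, and arbitrarily small relative deviations. Deciding whether a positive profit can be guaranteed is $\mathcal{NP}$-hard, and W[1]-hard in the horizon $T$. Their enumeration of dual solutions solves this continuous model with $(n+1)^{2T}$ linear programs for $n$ resources. Under the Exponential Time Hypothesis, and for binary-encoded data, no algorithm improves the exponent to $o(T)$. The model is weakly $\mathcal{NP}$-hard already for two resources that differ only in their capacity and ramping limits. It is polynomially solvable with one resource, without ramping limits, or when each period retains only one of its two cost pieces.

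**Key words.** Robust Optimization, Decision-dependent Uncertainty, Demand Response, Computational Complexity

**AMS subject classifications.** 90C17, 90C60, 68Q17

## 1 Introduction

A robust optimization model protects a decision against every outcome in an uncertainty set. When that set moves with a continuous decision, the worst-case cost is generally nonconvex. Chen, Sun, and Yang [3] call this setting RO-CDDU. Their motivating application is a demand response (DR) aggregator that schedules a load reduction $x_{it}$ from each of $n$ resources in each of $T$ periods. The delivered reduction can deviate in proportion to the scheduled one.

In this paper, we study the continuous part of their DR model:

$$V^*=\min_{\boldsymbol x}\ \sum_{t=1}^T F_t(\boldsymbol x_t)\quad\text{s.t.}\quad 0\le x_{it}\le x_i^{\max},\quad -r_i^-\le x_{i(t+1)}-x_{it}\le r_i^+ . \tag{1.1}$$

With $\tilde x_i=x_{it}+\xi_i$, the worst-case cost of period $t$ is

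$$F_t(\boldsymbol x_t)=\max_{\boldsymbol\xi\in\Xi(\boldsymbol x_t)}\Big\{h\Big(\sum_i\tilde x_i-D_t\Big)^++s\Big(D_t-\sum_i\tilde x_i\Big)^+-\sum_i c_i\tilde x_i\Big\},$$

where

$$\Xi(\boldsymbol x_t)=\Big\{\boldsymbol\xi:\ |\xi_i|\le\alpha_ix_{it}\ \ \forall i,\quad \sum_i|\xi_i|\le B\Big\},\qquad B=\Gamma\sum_i x_i^{\max}.$$

Here $c_i$ is a unit revenue, $h$ and $s$ are the surplus and shortage penalties, and $-V^*$ is the best guaranteed profit. Only the required reduction $D_t$ varies with time.

Model (1.1) is a special case of [3, model (4.5)]. It has symmetric deviations, time-invariant penalties and budget, $x_i^{\min}=0$, and $T_i^u=T_i^d=1$. The binary variables of that model then impose no restriction: every resource can stay committed, and the trend indicators can follow the schedule. All our lower bounds therefore apply to the full model.

The closest hardness results allow constraints that (1.1) does not have. Reference [9] writes the clauses of a 3-SAT formula into the uncertainty set. Reference [3, Theorem 2.1] writes the equations of a 3-partition instance into the feasible region. Reference [12] classifies general decision-dependent robust problems, whose complexity ranges up to undecidability. For decision-independent products of budgeted sets, Reference [7] proves hardness over combinatorial feasible sets.

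A separate line of work treats scheduling in power systems. References [1; 4] prove hardness for unit commitment and charge scheduling, both of which contain discrete decisions. In (1.1), all decisions are continuous, no constraint on the schedule involves two resources, and the data consist of $O(n+T)$ numbers. With a decision-independent uncertainty set, it would be a linear program. The results above thus leave open whether this structure admits a polynomial exact algorithm. To our knowledge, no earlier lower bound covers it.

Our contributions are the following.

1. We prove that (1.1) is strongly $\mathcal{NP}$-hard. Unless $\mathcal P=\mathcal{NP}$, its optimal profit cannot be approximated within any factor in polynomial time.
2. We prove W[1]-hardness in $T$. Under the Exponential Time Hypothesis (ETH), the exponent obtained from the dual enumeration in [3, Theorem 3.5] is optimal up to a constant factor for binary-encoded data.
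3. We prove weak $\mathcal{NP}$-hardness for two resources with equal revenues and equal uncertainty levels.
4. We give polynomial algorithms for one resource, for instances without ramping limits, and for one cost piece per period.

Section 2 presents the lower bounds. Section 3 constructs the instances behind the main theorem. Section 4 treats the polynomial cases, and Section 5 concludes.

## 2 Computational Complexity

Throughout Sections 2 and 3, fix arbitrary rational constants

$$0<c<h\le s,\qquad 0<\varepsilon<\min\{1,h-c\}.$$

Polynomial bounds may depend on these constants. An *$\varepsilon$-instance* of (1.1) has penalties $h,s$, positive demands, and

$$c\le c_i\le c+\varepsilon,\qquad 0<\alpha_i\le\varepsilon,\qquad 0<\Gamma\le\varepsilon .$$

We write

$$h'=h-c,\qquad s'=s+c,\qquad \theta=\frac{h'}{h+s}=\frac qQ,$$

where $q,Q$ are positive integers. Then $\theta<1/2$, $Q\ge3$, and $(Q-q)h'=qs'$.

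Exchanging the two maximizations in $F_t$ gives $F_t=\max\{F_t^+,F_t^-\}$, where

$$
\begin{aligned}
F_t^+(\boldsymbol x)&=\sum_i(h-c_i)x_i-hD_t+G\big((h-c_i)_i;\boldsymbol x\big),\\
F_t^-(\boldsymbol x)&=sD_t-\sum_i(s+c_i)x_i+G\big((s+c_i)_i;\boldsymbol x\big),\\
G(\boldsymbol w;\boldsymbol x)&=\max\Big\{\boldsymbol w^\top\boldsymbol\eta:\ 0\le\eta_i\le\alpha_ix_i,\ \sum_i\eta_i\le B\Big\}.
\end{aligned}\tag{2.1}
$$

**THEOREM 2.1.** *Consider the task of distinguishing $\varepsilon$-instances with $V^*\le-1$ from those with $V^*\ge1$.*

*(i) The task is $\mathcal{NP}$-hard, even when all numerators and denominators are encoded in unary.*

*(ii) With the same encoding, it is W[1]-hard in the parameter $T$.*

*(iii) Under ETH, there is a constant $\eta>0$ such that no algorithm performs the task in time $f(T)L^{\eta T+O(1)}$, for any function $f$. Here $L$ is the binary input length.*

*These statements hold when all resources but one have zero ramping limits. They also hold when all ramping limits are required to be positive.*

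The cost of a given schedule is computable in polynomial time. Hence, unless $\mathcal P=\mathcal{NP}$, no polynomial algorithm can even guarantee to break even on every instance that admits a positive guaranteed profit.

We reduce from the following *interval sum problem*. The input consists of finite nonempty sets $Z_1,\dots,Z_k\subset\mathbb Z$ and a set $E$ of pairs $(j,j')$ with $0\le j<j'\le k$. The question is whether there are $z_l\in Z_l$ such that

$$z_{j+1}+\dots+z_{j'}=0\qquad\forall (j,j')\in E.$$

Let $N=\sum_l|Z_l|$ and $W=1+\max\{|z|:z\in\bigcup_lZ_l\}$. We prove the next proposition in Section 3.

**PROPOSITION 2.2.** *Given a binary-encoded interval sum instance, one can construct in polynomial time an $\varepsilon$-instance with $n=N+2k+4$ and $T=O(k(1+|E|))$. Its numerators and denominators are bounded by a polynomial in $N$ and $W$, and all resources but one have zero ramping limits. Moreover, $V^*\le-2$ if the answer is "yes", and $V^*\ge2$ otherwise.*

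*Proof of Theorem 2.1.* For (i) and (ii), we reduce from finding a clique of size $k_0\ge2$ in a graph on $\{1,\dots,n_0\}$ with at least one edge. This problem is $\mathcal{NP}$-hard, and W[1]-hard in $k_0$ [5].

We use the standard Sidon labeling $\varphi(i)=i+2n_0i^2$ (cf. [6]). A nonzero difference $\varphi(j)-\varphi(i)$ determines the ordered pair $(i,j)$. Indeed, its residue modulo $2n_0$ determines $j-i$, after which its value determines $j+i$.

For each pair $a<b$ in $\{1,\dots,k_0\}$, create three consecutive sets

$$\{\varphi(i):i\le n_0\},\qquad \{\varphi(j)-\varphi(i):i,j\text{ adjacent}\},\qquad\{-\varphi(j):j\le n_0\}.$$

Write $P_l=z_1+\dots+z_l$, so that a pair in $E$ equates two partial sums. Require $P_{3g}=P_0=0$ for every triple $g$. Then $P_{3g-2}$ and $P_{3g-1}$ are labels of vertices, and these vertices are adjacent by the Sidon property. If triple $g$ belongs to $(a,b)$, call these two sums copies of $a$ and of $b$, respectively. Require all copies of the same index to be equal.

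The resulting instance is solvable exactly when the graph has a $k_0$-clique. Both $N$ and $W$ are polynomial in $n_0$, while $k$ and $|E|$ are polynomial in $k_0$. Proposition 2.2 gives (i) and (ii).

For (iii), recall that under ETH there is $\eta_0>0$ such that subset sum with $m$ numbers of $O(m)$ bits cannot be solved in time $O(2^{\eta_0m})$. This follows from sparsification [8] and the textbook reduction from 3-SAT. We use the grouping idea behind the $k$-SUM lower bound in [11].

Fix $k$ and split the numbers into $k$ nearly equal groups. Let $Z_l$ consist of the subset sums of group $l$, subtract the target from each element of $Z_1$, and take $E=\{(0,k)\}$. Proposition 2.2 yields an instance with $T\le Ck$ and $L\le2^{m/k}m^{O(1)}$, where $C$ does not depend on $k$. The assumed algorithm would solve subset sum in time

$$2^{(C\eta+O(1/k))m}\,m^{O(k)}.$$

For $\eta=\eta_0/(2C)$ and sufficiently large fixed $k$, this is a contradiction.

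Finally, replace each zero ramping limit by $r_0=1/(4s'nT^2)$. This cannot increase $V^*$. In any schedule for the new instance, freezing the affected resources at their initial levels changes each coordinate by at most $Tr_0$. By (2.1), $F_t$ is Lipschitz in coordinate $i$ with constant $(1+\alpha_i)(s+c_i)\le4s'$. Thus $V^*$ decreases by at most $1$, which proves the last claim. ■

Theorem 2.1 uses many resources. With binary-encoded data, two suffice for $\mathcal{NP}$-hardness. The proof uses the classical device of forcing a subset sum through a concave cost [13]. Here the uncertainty budget supplies the concavity, and ramping supplies the knapsack constraint.

**THEOREM 2.3.** *For binary-encoded $\varepsilon$-instances with $n=2$, $c_1=c_2=c$, and $\alpha_1=\alpha_2=\varepsilon$, deciding whether $V^*$ is at most a given rational number is $\mathcal{NP}$-hard.*

*Proof of Theorem 2.3.* Take a subset sum instance with positive integers $a_1\le\dots\le a_m$ and target $A>0$. Let $U=2A+\sum_ja_j$ and $B=\varepsilon U$, and set

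$$(x_1^{\max},r_1^+,r_1^-)=(2A,2A,0),\qquad (x_2^{\max},r_2^+,r_2^-)=(2U,0,2U).$$

Resource 1 can only rise and resource 2 can only fall. The totals $u_t=x_{1t}+x_{2t}$ therefore satisfy

$$\sum_t(u_{t+1}-u_t)^+\le2A. \tag{2.2}$$

Conversely, every sequence in $[2A,2U]$ satisfying (2.2) is attainable: let $x_{1t}$ be its accumulated upward movement.

With $g(u)=\varepsilon\min\{u,U\}$, equation (2.1) becomes

$$F_t+cD_t=\max\{h'(u_t+g(u_t)-D_t),\ s'(D_t-u_t+g(u_t))\}.$$

The first piece increases with slope at least $h'$, and the second strictly decreases. Say that a period has *target* $\bar u$ if

$$D_t=\bar u-\frac{(s'-h')g(\bar u)}{h+s}.$$

This demand is positive, and the pieces cross at $\bar u$. Define the *excess* of the period as its cost minus its cost at $\bar u$.

For $j=1,\dots,m$, create a block of $Q$ periods with target $U-a_j$, followed by one period with target $U+a_j$. Put $\hat s=s'(1-\varepsilon/2)$. We claim that the total excess can be at most $2\hat s(\sum_ja_j-A)$ exactly when some subset sums to $A$.

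($\Longrightarrow$) Let $\phi_j(u)$ be the excess of the last period of block $j$ at level $u$. On $[U-a_j,U+a_j]$, this function is concave, has a kink at $U$, and falls from $2\hat sa_j$ to $0$. Together with the monotonicity of the two pieces, this gives

$$\phi_j(u)+\hat s\,(u-U+a_j)^+\ge2\hat sa_j\qquad\forall u\ge0,$$

with equality only at $u=U\pm a_j$.

Let $\ell_j$ be the smallest total in the first $Q$ periods of the block, and let $p_j$ be the total in its last period. Since $Qh'>\hat s$, the first $Q$ periods have excess at least $\hat s(\ell_j-U+a_j)^+$, with equality only if $\ell_j=U-a_j$. The excess $\Phi_j$ of the block thus satisfies

$$\Phi_j+\hat s\,(p_j-\ell_j)^+\ge2\hat sa_j,$$

with equality only if $p_j-\ell_j\in\{0,2a_j\}$. By (2.2), $\sum_j(p_j-\ell_j)^+\le2A$. The assumed bound on the total excess forces equality in all these inequalities. Hence the indices with $p_j-\ell_j=2a_j$ form a subset with sum $A$.

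($\Longleftarrow$) Given such a subset, stay at $U-a_j$ throughout block $j$, except for a rise to $U+a_j$ in its last period when $j$ is selected. There is no upward movement between blocks, because the $a_j$ are sorted. So (2.2) holds, and the total excess is $2\hat s(\sum_ja_j-A)$. ■

## 3 Construction and Reformulation of the Hard Instances

We now prove Proposition 2.2. The difficulty is that we cannot add constraints, so every equation of the interval sum problem must be enforced through the demand profile.

The construction has one *flexible* resource. All other resources are *flat*, meaning that their ramping limits are zero. On the surplus side, the adversary spends its budget in increasing order of revenue, beginning with the flexible resource. The demand controls the level of that resource, and hence the flat resource at which the budget runs out. A period can thus read a chosen part of the portfolio, and a stretch of maximal ramping can compare two readings.

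### 3.1 Periods and Resources

Set

$$\mu=\frac1{8N},\qquad H=4QW,\qquad \gamma_l=l(H+2W),\qquad B=(2k+2)Q+1 .$$

**Periods.** Each period has an *address* $b_t\in[\frac12,B-\frac12]$. This is the budget intended to remain after the flexible resource. There are three kinds of blocks.

- One *top block* consists of a single period with address $B-\frac12$.
- For each $l=1,\dots,k$, a *median block* consists of a single period with address $2lQ+(l-\frac12)\mu$.
- A *comparison block* for integers $a<a'$ has addresses descending in unit steps from $a'Q+\frac32$ to $aQ+\frac12$. It has $(a'-a)Q$ interior periods. The first $(a'-a)(Q-q)$ of these are *low*, and the other $(a'-a)q$ are *high*.

We create a comparison block for $(a,a')=(2j,2j+1)$ for each $j=1,\dots,k$, and for $(a,a')=(2j,2j')$ for each $(j,j')\in E$. Thus $T=O(k(1+|E|))$. Arrange all blocks in nondecreasing order of their last addresses. The address then never decreases from the end of one block to the start of the next.

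**Flat resources.** Flat resource $i$ has a constant level $x_i$ and revenue $c+e_i$. Call $e_i$ its *premium* and $m_i=\alpha_ix_i$ its *mass*. Put

$$\delta=\frac{\varepsilon^2\mu}{4T\gamma_{k+1}},\qquad M=\Big\lceil\frac{2s'+1}{\delta}\Big\rceil .$$

There are *anchors* $a=0,\dots,2k+2$, with $\alpha_a=1/M$ and premiums

$$e_{2j}=\delta(\gamma_j+W),\qquad e_{2j+1}=\delta(\gamma_{j+1}-W)\quad(0\le j\le k),\qquad e_{2k+2}=\varepsilon .$$

The last anchor has capacity $BM$, and the others have capacity $QM$. At capacity their masses are $B$ and $Q$, respectively, and we call them *full*.

For every $l$ and $z\in Z_l$, there is an *item* with premium $e_{lz}=\delta(\gamma_l+z)$. In the order of premiums, the items of group $l$ lie between anchors $2l-1$ and $2l$. Write the mass of an item as $\mu\omega_{lz}$. Its uncertainty level and capacity will be fixed in Section 3.3 so that $\omega_{lz}\le2$ always holds and $\omega_{lz}=1$ is feasible. The total item mass is therefore at most $1/4$. Define

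$$\sigma_l=\sum_z\omega_{lz}-1,\qquad S_j=\sum_{l\le j}\sigma_l,\qquad \nu_l=\sum_zz\,\omega_{lz}.$$

### 3.2 Reformulation in Terms of the Masses

In this subsection the anchors are full and $\boldsymbol\omega\in[0,2]^N$ is arbitrary. For $0\le b\le B$, let

$$\Lambda(b)=\min\Big\{\sum_ie_i\eta_i:\ 0\le\eta_i\le m_i,\ \sum_i\eta_i=b\Big\}=\max_{\pi}\Big\{\pi b-\sum_im_i(\pi-e_i)^+\Big\}, \tag{3.1}$$

where the sums range over flat resources. This is the usual dual description of a Lorenz curve (cf. [10]). The minimum fills resources in increasing order of premium. The premium at which the filling stops is a maximizing $\pi$. The function $\Lambda$ takes values in $[0,\varepsilon B]$ and is $\varepsilon$-Lipschitz in $b$.

If $b$ is a half-integer in $(aQ,(a+1)Q)$, the filling stops at anchor $a$ for every $\boldsymbol\omega$. Hence

$$\Lambda(b)=\text{const}-\mu\sum_{l,z}(e_a-e_{lz})^+\omega_{lz}. \tag{3.2}$$

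For $a\in\{2j,2j+1\}$ with $j\le k$, we can rewrite this as

$$\Lambda(b)=\Lambda^\circ(b)+\delta\mu\sum_{l\le j}\big[\nu_l-(e_a/\delta-\gamma_l)\sigma_l\big]. \tag{3.3}$$

Here $\Lambda^\circ(b)\in[0,\varepsilon B]$ is the value obtained by replacing each group $l$ with one resource of mass $\mu$ and premium $\delta\gamma_l$.

Give each period a *reference value* $\lambda_t$:

| Period | $\lambda_t$ |
|---|---|
| Top or median | $0$ |
| First or last of a comparison block | $\Lambda^\circ(b_t)$ |
| Low | $2\varepsilon B$ |
| High | $-\varepsilon B$ |

In one designated high period, subtract a further amount $\zeta\ge0$, to be chosen later. Put

$$g_t=\Lambda(b_t)-\lambda_t,\qquad \psi(v,g)=\max\{\theta v-g,\ -(1-\theta)v\}.$$

Then $g_t\le-\varepsilon B$ in low periods, $g_t\ge\varepsilon B$ in high periods, and $|g_t|\le\varepsilon B$ in all other periods. Section 3.3 shows that $\psi(v_t,g_t)$ approximates the nonlinear part of the cost of period $t$.

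**LEMMA 3.1.** *Over all $\boldsymbol v\in\mathbb R^T$ that are nonincreasing within each block,*

$$\min_{\boldsymbol v}\sum_t\psi(v_t,g_t)=C'+T\mu\sum_{l,z}\rho_{lz}\omega_{lz}+\frac{\delta\mu}{2}\Psi(\boldsymbol\omega). \tag{3.4}$$

*The minimum is attained with $|v_t|\le\varepsilon B$. The constants $C'$ and $\rho_{lz}\ge\varepsilon/(4T)$ do not depend on $\boldsymbol\omega$ or $\zeta$, and*

$$
\begin{aligned}
\Psi(\boldsymbol\omega)={}&(1-\theta)\sum_{l=1}^k\min_{|\tau|\le W}\Big\{\sum_z\omega_{lz}|z-\tau|+\tau(S_{l-1}+S_l)\Big\}\\
&+\theta H\sum_{j=1}^k|S_j|+\theta\sum_{(j,j')\in E}|Y_{jj'}|.
\end{aligned}
$$

*Here $Y_{jj'}=\sum_{l=j+1}^{j'}\nu_l-\sum_l\kappa_l^{jj'}\sigma_l$ for constants $\kappa_l^{jj'}\in[0,\gamma_k]$.*

*Proof of Lemma 3.1.* We use the identity

$$\psi(v,g)=-(1-\theta)g+\theta(v-g)^++(1-\theta)(g-v)^+. \tag{3.5}$$

A block with one period has minimum $-(1-\theta)g_t$, attained at $v_t=g_t$.

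*Comparison blocks.* Bound $\psi$ below by its first piece in low periods and by its second piece in high periods. Every low period precedes every high period, and $(Q-q)\theta=q(1-\theta)$. The terms in $\boldsymbol v$ therefore have a nonnegative sum, and the interior contributes at least $-\sum_{\rm low}g_t$.

Let $g$ and $g'$ be the values of $g_t$ in the first and last periods. By (3.5), monotonicity, and $\theta<1/2$, these periods contribute at least

$$-(1-\theta)(g+g')+\theta(g'-g)^+.$$

Both bounds are attained by taking $v_t=\max\{g,g'\}$ in the first period and $v_t=g'$ afterwards. The minimum for the block is thus

$$-\sum_{\rm low}g_t-\Big(1-\frac\theta2\Big)g-\Big(1-\frac{3\theta}2\Big)g'+\frac\theta2|g-g'|. \tag{3.6}$$

By (3.3), $|g-g'|=\delta\mu H|S_j|$ for the block $(2j,2j+1)$. For the block $(2j,2j')$, it equals $\delta\mu|Y_{jj'}|$. The coefficient $\kappa_l^{jj'}$ is $\gamma_{j'}-\gamma_j$ for $l\le j$, is $\gamma_{j'}+W-\gamma_l$ for $j<l\le j'$, and is zero otherwise.

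*Median blocks.* At $b=2lQ+(l-\frac12)\mu$, the filling stops between anchors $2l-1$ and $2l$, inclusive. We may therefore restrict (3.1) to $\pi=\delta(\gamma_l+\tau)$ with $|\tau|\le W$. The resources before group $l$ have mass $2lQ+\mu(l-1+S_{l-1})$. Hence

$$
\begin{aligned}
\Lambda(b)={}&\text{const}-\delta\mu\sum_{l'<l}\sum_z(\gamma_l-\gamma_{l'}-z)\omega_{l'z}\\
&+\delta\mu\max_{|\tau|\le W}\Big\{\tau\big(\tfrac12-S_{l-1}\big)-\sum_z\omega_{lz}(\tau-z)^+\Big\}.
\end{aligned}
$$

Substituting $2(\tau-z)^+=|\tau-z|+\tau-z$ turns the last maximum into

$$\frac{\nu_l}2-\frac12\min_{|\tau|\le W}\Big\{\sum_z\omega_{lz}|z-\tau|+\tau(S_{l-1}+S_l)\Big\}.$$

This accounts for every term of $\Psi$.

*Affine terms.* All remaining terms are affine in $\boldsymbol\omega$, and they define $C'$ and $\rho_{lz}$. They do not involve $\zeta$, since no high period appears in (3.6). The top block contributes $(1-\theta)(\varepsilon-e_{lz})$ to $T\rho_{lz}$, and median block $l$ contributes $-(1-\theta)\delta z/2$. All other contributions are nonnegative by (3.2), (3.6), and the median formula. Consequently,

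$$T\rho_{lz}\ge(1-\theta)(\varepsilon-\delta\gamma_{k+1})\ge\varepsilon/4 .\qquad■$$

The first term of $\Psi$ favors concentrating each group on one item. The second favors unit weight in each group, and the third tests the interval sums.

**LEMMA 3.2.** *If the interval sum instance has a solution, then $\Psi(\boldsymbol\omega)=0$ for some $\boldsymbol\omega\in\{0,1\}^N$. Otherwise, $\Psi(\boldsymbol\omega)\ge\theta/(8k)$ for all $\boldsymbol\omega\in[0,2]^N$.*

*Proof of Lemma 3.2.* The indicator vector of a solution makes every term vanish.

Suppose that there is no solution, and fix $\boldsymbol\omega$. Choose a weighted median $z_l\in Z_l$, that is, an element minimizing $\sum_z\omega_{lz}|z-\tau|$ over $\tau\in\mathbb R$. Denote the minimum by $\chi_l$, and let $S=\sum_j|S_j|$. Then

$$|\nu_l-z_l|\le\chi_l+W|\sigma_l|,\qquad \sum_l|\sigma_l|\le2S .$$

Some $(j,j')\in E$ has $\sum_{l=j+1}^{j'}z_l\ne0$. This sum is an integer and $W+\gamma_k\le2kH$, so

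$$1\le|Y_{jj'}|+\sum_l\chi_l+(W+\gamma_k)\sum_l|\sigma_l|\le|Y_{jj'}|+\sum_l\chi_l+4kHS .$$

The terms $\tau(S_{l-1}+S_l)$ lower $\Psi$ by at most $2WS\le\theta HS/2$ in total. Therefore

$$\Psi(\boldsymbol\omega)\ge\theta\Big(\sum_l\chi_l+\frac{HS}2+|Y_{jj'}|\Big)\ge\frac\theta{8k}.\qquad■$$

### 3.3 Uncertainty Levels and the Demand Profile

We choose the uncertainty levels so that item revenues cancel the linear term in (3.4):

$$\alpha_{lz}=e_{lz}/\rho_{lz},\qquad x_{lz}^{\max}=\lceil\mu/\alpha_{lz}\rceil .$$

Then $e_{lz}x_{lz}=\mu\rho_{lz}\omega_{lz}$. Also $\alpha_{lz}\le4T\delta\gamma_{k+1}/\varepsilon=\varepsilon\mu$. The largest possible mass of an item thus lies in $[\mu,2\mu]$, as promised.

Let $\bar X$ be the total capacity of the flat resources, and put

$$R=2T(\bar X+5QB),\qquad \Delta=\frac{\delta\mu\theta}{16k}.$$

Let $r\ge4TR/\Delta$ be an integer, to be fixed below. In particular, $r>2R$ and $1/r\le\varepsilon$.

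The flexible resource has revenue $c$, uncertainty level $1/r$, capacity $rB$, upward ramping limit $r$, and downward ramping limit $rB$. Denote its level by $y_t$. Set $\Gamma=B/(rB+\bar X)$ and

$$\bar y_t=r(B-b_t),\qquad d_t=-\frac{(s'+\varepsilon-h')B+\lambda_t}{h+s},\qquad D_t=\bar y_t+d_t .$$

We have $d_t\ge-2B$ in every period, and $d_t\le0$ outside the high periods. Since $r/2\le\bar y_t\le rB-r/2$, all demands are positive. We have therefore defined an $\varepsilon$-instance.

For a schedule with total flat level $X$, let

$$u_t=X+y_t-\bar y_t,\qquad v_t=(h+s)u_t .$$

Within a block, $\bar y_{t+1}-\bar y_t=r$. The upward ramping constraint there is exactly $v_{t+1}\le v_t$.

**LEMMA 3.3.** *For every such $r$ and every $\zeta\ge0$, each optimal schedule satisfies $|y_t-\bar y_t|\le R$ for all $t$ and has all anchors full.*

*Proof of Lemma 3.3.* Consider the feasible schedule with $y_t=\bar y_t$ and all flat resources at zero. For this schedule,

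$$F_t+cD_t\le\max\{-h'd_t,s'd_t\}+s'B.$$

The right-hand side is at most $s'd_t+5s'B$ in high periods, and at most $3s'B$ elsewhere. For an optimal schedule, taking $\boldsymbol\xi=0$ and using $e_i\le h'$ gives

$$F_t+cD_t\ge-h'\bar X+\max\{h'(u_t-d_t),\ s'(d_t-u_t)\}.$$

Comparing the total costs yields

$$h'\sum_{t\text{ not high}}|u_t|-s'\sum_{t\text{ high}}u_t\le T(h'\bar X+5s'B).$$

In each comparison block, the low and high terms have a nonnegative sum, because $u_t$ is nonincreasing and $(Q-q)h'=qs'$. Since $s'/h'\le Q$, we obtain $|u_t|\le R/2$ at both ends of every block. Monotonicity extends this bound to the interior. Thus $|y_t-\bar y_t|\le R/2+\bar X\le R$.

In particular, $y_t>0$ for all $t$. If anchor $a$ were not full, we could move a small amount $\tau>0$ from the flexible resource to that anchor in every period. This preserves feasibility and the total commitment, and it raises the nominal revenue by $e_a\tau$ per period. Each term $G$ in (2.1) rises by at most

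$$(s'+\varepsilon)\tau/M<\delta\tau\le e_a\tau.$$

The cost would strictly decrease, a contradiction. ■

*Proof of Proposition 2.2.* Consider any feasible schedule with full anchors. On the shortage side, the adversary spends its entire budget on the last anchor. On the surplus side, it spends $y_t/r$ on the flexible resource and the rest as in (3.1). Equation (2.1) gives

$$
F_t=-cD_t-\sum_ie_ix_i+\max\big\{h'(u_t-d_t)+h'B-\Lambda(B-y_t/r),\ \ s'(d_t-u_t)+(s'+\varepsilon)B\big\}.
$$

Let $\tilde F_t$ be this expression with $\Lambda(B-y_t/r)$ replaced by $\Lambda(b_t)$. If $|y_t-\bar y_t|\le R$ for all $t$, then

$$\sum_t|F_t-\tilde F_t|\le T\varepsilon R/r\le\Delta/4. \tag{3.7}$$

By the definition of $d_t$,

$$\tilde F_t=sd_t-c\bar y_t+(s'+\varepsilon)B-\sum_ie_ix_i+\psi(v_t,g_t).$$

Now sum over $t$ and apply Lemma 3.1. The item premiums cancel its linear term, so

$$\sum_t\tilde F_t\ \ge\ C_0-c\sum_t\bar y_t+\frac{s\zeta}{h+s}+\frac{\delta\mu}2\Psi(\boldsymbol\omega), \tag{3.8}$$

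with equality for a minimizing $\boldsymbol v$. The constant $C_0$ does not depend on $r$, $\zeta$, or the schedule. Fix

$$r=\Big\lceil\max\Big\{\frac{4TR}{\Delta},\ \frac{2(|C_0|+\Delta)}c\Big\}\Big\rceil .$$

Then $C_0-c\sum_t\bar y_t\le-\Delta$. Choose $\zeta>0$ so that the first three terms on the right of (3.8) sum to $-\Delta/2$.

Suppose that the answer is "yes". Take $\boldsymbol\omega$ from Lemma 3.2, full anchors, and the minimizing $\boldsymbol v$ from Lemma 3.1. Set $y_t=\bar y_t+v_t/(h+s)-X$. Then

$$|y_t-\bar y_t|\le B+\bar X\le R<r/2,$$

so the capacity and downward ramping constraints hold. Upward ramping holds within blocks by the choice of $\boldsymbol v$. Between blocks, $\bar y_t$ does not increase, so $y_t$ increases by at most $2R<r$. The schedule is feasible, and (3.7) and (3.8) give $V^*\le-\Delta/4$.

Suppose that the answer is "no". By Lemma 3.3, both (3.7) and (3.8) apply to an optimal schedule. Lemma 3.2 gives

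$$V^*\ge-\Delta/2+\Delta-\Delta/4=\Delta/4.$$

Finally, multiply all capacities, ramping limits, and demands by $\lceil8/\Delta\rceil$, keeping $\Gamma$ fixed. This multiplies $V^*$ by the same factor and produces the required gap.

It remains to bound the data. We have $k\le N$ and $|E|\le k^2$. Every parameter arises from a bounded number of stages of arithmetic, rounding, and summation of polynomially many terms. The terms of each sum have a common denominator bounded by a polynomial in $N$ and $W$. In particular, the numbers $\alpha_{lz}$ enter later parameters only through the integer $\bar X$. All numerators and denominators are therefore polynomially bounded in $N$ and $W$, and the construction takes time polynomial in $N$ and $\log W$. ■

## 4 Polynomially Solvable Cases

We next show which features the lower bounds need. In this section, the data are arbitrary nonnegative rationals with $c_i\le h\le s$. Part (i) applies the enumeration of [3, Theorem 3.5 and Corollary 3.6] to each period. The underlying idea goes back to [2].

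**PROPOSITION 4.1.**

*(i) Model (1.1) reduces to $(n+1)^{2T}$ linear programs of polynomial size.*

*(ii) It is polynomially solvable if $r_i^\pm\ge x_i^{\max}$ for all $i$, if $B=0$, or if $B\ge\sum_i\alpha_ix_i^{\max}$.*

*(iii) It is polynomially solvable if $n=1$.*

*(iv) It is polynomially solvable if each $F_t$ is replaced by a prescribed one of $F_t^+$ and $F_t^-$.*

*(v) For fixed $n$ and unary data, $V^*$ can be computed within additive error $1/2$ in polynomial time.*

*Proof of Proposition 4.1.* (i) By linear programming duality,

$$G(\boldsymbol w;\boldsymbol x)=\min_{\pi\in\{0,w_1,\dots,w_n\}}\Big\{\pi B+\sum_i\alpha_ix_i(w_i-\pi)^+\Big\}.$$

Fixing $\pi$ for both pieces of every period gives a linear program. Its objective is at least the true cost, and for each schedule some choice gives equality.

(ii) In the first case the periods separate, and (i) applies to each with $T=1$. In the other two cases $G$ is linear in $\boldsymbol x$.

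(iii) Each $F_t$ is univariate and has a bounded number of breakpoints. Let $\mathcal B$ contain all these breakpoints, together with $0$ and $x_1^{\max}$. Restricting each variable to an interval of linearity gives a linear program. At a vertex, every variable is joined to a value in $\mathcal B$ by a chain of tight ramping constraints. Some optimal schedule therefore takes all its values in

$$\mathcal B+\{ar_1^++br_1^-:\ a,b\in\mathbb Z,\ |a|,|b|\le T\}. \tag{4.1}$$

Dynamic programming over this list takes polynomial time.

(iv) Order the weights so that $w_1\ge\dots\ge w_n\ge w_{n+1}=0$. Then

$$G(\boldsymbol w;\boldsymbol x)=\sum_{j=1}^n(w_j-w_{j+1})\min\Big\{B,\sum_{i\le j}\alpha_ix_i\Big\}.$$

Each summand is a concave function of a nonnegative linear form. The objective is therefore both concave and submodular. By concavity, some vertex is optimal. As in (iii), its coordinates for resource $i$ lie in a list of the form (4.1) with $\mathcal B=\{0,x_i^{\max}\}$.

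Encode each coordinate by the set of list values not exceeding it. Bounds and ramping constraints become forced memberships, exclusions, and explicit implications between elements. The feasible encodings thus form a ring family, that is, a family closed under union and intersection. A submodular function on such a family can be minimized in polynomial time [14].

(v) Take a grid whose spacing divides all capacities and ramping limits. Rounding down to this grid preserves feasibility. Each $F_t$ is Lipschitz in coordinate $i$ with constant $(1+\alpha_i)(s+c_i)$. For fixed $n$ and unary data, an inverse-polynomial spacing therefore gives error at most $1/2$. There are polynomially many grid states per period, so dynamic programming applies. ■

Part (i) matches Theorem 2.1(iii) up to a constant factor in the exponent. Unless $\mathcal P=\mathcal{NP}$, part (iii) shows that two is the smallest possible number of resources in Theorem 2.3. Under the same assumption, part (v) shows that Theorem 2.1(i) needs an unbounded number of resources.

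## 5 Conclusions

The robust DR model of Chen, Sun, and Yang remains strongly $\mathcal{NP}$-hard when only capacities, ramping limits, and a two-sided penalty are retained. Unless $\mathcal P=\mathcal{NP}$, no refinement of their alternating direction or column generation algorithm can be both exact and polynomial on this model. Under ETH, the exponent of their dual enumeration has the right order in the horizon.

These are worst-case statements. The gap in Theorem 2.1 is small compared with the total revenue, so it is consistent with the small relative gaps reported in [3]. We leave open the best constant in the exponent, and whether strong $\mathcal{NP}$-hardness persists with a bounded number of distinct uncertainty levels.

## References

[1] P. Bendotti, P. Fouilhoux, and C. Rottner, *On the complexity of the unit commitment problem*, Ann. Oper. Res., 274 (2019), pp. 119–130.

[2] D. Bertsimas and M. Sim, *Robust discrete optimization and network flows*, Math. Program., 98 (2003), pp. 49–71.

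[3] H. Chen, X. A. Sun, and H. Yang, *Robust optimization with continuous decision-dependent uncertainty with applications in demand response portfolio management*, manuscript. Result and equation numbers refer to this version.

[4] M. de Weerdt, M. Albert, and V. Conitzer, *Complexity of scheduling charging in the smart grid*, arXiv:1709.07480, 2017.

[5] R. G. Downey and M. R. Fellows, *Fixed-parameter tractability and completeness II: On completeness for W[1]*, Theoret. Comput. Sci., 141 (1995), pp. 109–131.

[6] P. Erdős and P. Turán, *On a problem of Sidon in additive number theory, and on some related problems*, J. London Math. Soc., 16 (1941), pp. 212–215.

[7] M. Goerigk and S. Lendl, *Robust combinatorial optimization with locally budgeted uncertainty*, Open J. Math. Optim., 2 (2021).

[8] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

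[9] O. Nohadani and K. Sharma, *Optimization under decision-dependent uncertainty*, SIAM J. Optim., 28 (2018), pp. 1773–1795.

[10] W. Ogryczak and A. Ruszczyński, *Dual stochastic dominance and related mean-risk models*, SIAM J. Optim., 13 (2002), pp. 60–78.

[11] M. Pătraşcu and R. Williams, *On the possibility of faster SAT algorithms*, in Proc. 21st ACM-SIAM Symposium on Discrete Algorithms, 2010, pp. 1065–1075.

[12] M. Poss, J. Kurtz, M. Goerigk, and D. Henke, *The complexity landscape of robust (integer) linear programming*, arXiv:2608.21574, 2026.

[13] S. Sahni, *Computationally related problems*, SIAM J. Comput., 3 (1974), pp. 262–279.

[14] A. Schrijver, *A combinatorial algorithm minimizing submodular functions in strongly polynomial time*, J. Combin. Theory Ser. B, 80 (2000), pp. 346–355.
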